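# Replication Races in Shapley-Fair Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what happens to the Shapley-fair payoff scheme of Nguyen, Low, and Jaillet when every party may replicate its dataset. We assume that the value function is monotone, replicas add no value, budgets are unlimited, and no party can train the optimal model alone. Let $n$ be the number of parties and $\kappa$ the ratio of the largest to the smallest model improvement that a party obtains from the collaboration. We show that a mixed Nash equilibrium always exists and that every equilibrium with finite means has fewer than $\kappa n^2/4$ replicas. The constant $1/4$ is optimal. If the parties instead move one at a time and cannot withdraw replicas, every sequence of profitable moves stops, with at most $e^{9\kappa^2n}$ identities. Exponential growth does occur: for a submodular value function with $\kappa=1$, parties that take turns adding their most profitable number of replicas create $e^{\Omega(n)}$ identities. If withdrawals are allowed, profitable moves can create unboundedly many identities with only six parties.

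## 1 Introduction

In collaborative machine learning (ML), parties pool their datasets and are rewarded with money, a trained model, or both. Nguyen, Low, and Jaillet [7] characterize a fair way to combine the two rewards. Without budget constraints, each party $i$ receives the optimal model, of value $v(N)$, and the payoff

$$p_i(v)=n\varphi_i(v)-v(N), \tag{1}$$

where $\varphi_i(v)$ is its Shapley value. These payoffs sum to zero.

A party can copy its dataset and take part under several identities. Shapley payments are vulnerable to this [1]. The work of [3] characterizes the semivalues that resist one replicating party in submodular games. The work of [2] shows that exact Shapley payments cannot be false-name-proof, and pays clusters of identities instead. Scheme (1) is not replication-robust either, although a party with a negative payoff cannot gain by replicating while the others stay honest [7, App. D].

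However, the replicas of one party change the incentives of the others. We therefore ask: *if all parties can respond to each other's replicas, does the race end, and how many identities does it create?* The number matters because every identity must be valued and paid as a separate participant.

Under plain Shapley payments, the race need not end (Remark 4.3). When a fixed prize is shared and identities are costly, as in the Sybil games of [5] or a Tullock contest [10], the prize limits the number of identities. Scheme (1) fits neither case. Each identity pays for the model, so replication has a cost. But the payment goes to the other identities, so each replica enlarges the prize for which the rivals compete. To our knowledge, this self-financing race has not been analyzed.

The answer depends on how the parties move. With $\kappa$ as in the abstract, we prove the following.

- **Simultaneous moves (Sec. 3).** A mixed equilibrium exists. Every outcome of every equilibrium with finite means has fewer than $\kappa n^2/4$ replicas, and the constant is optimal.
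- **Sequential moves without withdrawals (Sec. 4.1).** The race always ends. For value functions with $\kappa$ below any fixed bound, its worst-case size is $e^{\Theta(n)}$.
- **Sequential moves with withdrawals (Sec. 4.2).** The number of identities can tend to infinity.

We also correct a claim of [7] about multiple replications (Remark 3.2).

## 2 Problem Formulation

Let $N\triangleq\{1,\dots,n\}$ with $n\ge2$. The value function $v:2^N\to\mathbb R$ is monotone, with $v(\emptyset)=0$. The *cost* of party $i$ is $c_i\triangleq v(N)-v(i)$, which is what it pays for the improvement of its model in [7]. We assume that every $c_i>0$ and define

$$c_{\min}\triangleq\min_i c_i,\qquad c_{\max}\triangleq\max_i c_i,\qquad \kappa\triangleq c_{\max}/c_{\min}.$$

**Replication.** In a *profile* $w\in\{1,2,\dots\}^n$, party $i$ owns $w_i$ identities. There are $W\triangleq\sum_iw_i$ identities, of which $W-n$ are *replicas*. The *honest profile* is $(1,\dots,1)$. As in [3, 7], replicas add no value: a set of identities is worth as much as the set of its owners. We denote this value function by $v^w$.

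**Payoffs.** Scheme (1) is applied to the $W$ identities. Let $\varphi_i(v^w)$ be the Shapley value of one identity of party $i$. The total payoffs satisfy

$$P_i(w)\triangleq w_i\big(W\varphi_i(v^w)-v(N)\big),\qquad \sum_{i\in N}P_i(w)=0. \tag{2}$$

Party $i$ obtains the optimal model at every profile, so it seeks to maximize $P_i$.

**Revenue.** Let $m_{i,k}(w)$ be the expected marginal contribution of one identity of $i$ to a uniformly random set of $k$ other identities, with $m_{i,k}(w)\triangleq0$ for $k\ge W$. Then $W\varphi_i(v^w)=\sum_{k\ge0}m_{i,k}(w)$ and $m_{i,0}(w)=v(i)$. Hence,

$$P_i(w)=w_i\big(r_i(w)-c_i\big),\qquad r_i(w)\triangleq\sum_{k\ge1}m_{i,k}(w)\ge0. \tag{3}$$

In the language of [7], $r_i(w)$ is the total payoff flow into one identity of $i$.

The assumption $c_i>0$ cannot be dropped. Suppose $n=3$, $v(1)=v(2)=v(N)=1$, and party 3 is a dummy. Then $P_1(w)=w_1w_3/(w_1+w_2)$, so party 1 gains from every further replica.

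## 3 Simultaneous Replication

### 3.1 Dilution of the Revenue

An identity contributes nothing to a coalition that contains one of its copies. Large coalitions are more likely to contain a copy, so replication reduces the revenue from them fastest.

To quantify this, fix a party $i$ and the identities of the other parties, $M\triangleq W-w_i$ in total. Write $m_k(y)$, $r(y)$, and $P(y)$ for $m_{i,k}$, $r_i$, and $P_i$ when $w_i=y$.

**Lemma 3.1.** *Let $1\le a<b$ be integers.*

*(a) For all $k\ge1$,*
$$m_k(a)\ge\Big(1+\frac{k(b-a)}{M+a-1}\Big)m_k(b).$$

*(b) The average gain per added identity satisfies*
$$\frac{P(b)-P(a)}{b-a}\le\sum_{k\ge1}m_k(b)\Big(1-\frac{ka}{M+a-1}\Big)-c_i.$$

*(c) If $P(b)\ge P(a)$, then for every integer $y$ with $a<y\le b$,*
$$\sum_{k\ge1}\frac{m_k(y)}{1+k\xi}\ge c_i,\qquad\text{where }\ \xi\triangleq\frac{a+b-y}{M+y}.$$

*(d) If $v$ is submodular, then $P$ is concave.*

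The proof is in App. A.

**Remark 3.2 (One replica versus several).** It is stated in [7, App. D.2] that a party that cannot gain from one replica cannot gain from several. By Lemma 3.1(d), this holds for submodular $v$. It fails for general monotone $v$. Take $n=11$ and

$$v(C)=2\cdot\mathbb 1[\,1\in C\text{ or }|C|\ge2\,]+\mathbb 1[\,C=N\,].$$

If the other parties are honest, (4) in App. A gives party 1 the payoff $P(y)=20y/(9+y)+y/\binom{9+y}{10}-y$. Thus $P(1)=2$, $P(2)=20/11<2$, and $P(3)=45/22>2$.

The conclusion of [7] about negative payoffs remains true. For $n\ge3$, parts (a) and (b) with $a=1$ show that leaving the honest profile is profitable only if $r(1)(n-2)/n>c_i$, that is, only if $p_i(v)>2c_i/(n-2)$.

### 3.2 The Number of Replicas at Equilibrium

A *mixed strategy* is a distribution on $\{1,2,\dots\}$ with finite mean. Expected payoffs are then finite, since $|P_i(w)|\le Wv(N)$. An *equilibrium* is a Nash equilibrium in such strategies.

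**Theorem 3.3.** *Let $v$ be monotone with positive costs. Then an equilibrium exists. In every equilibrium, at least one party never replicates, and with probability one*

$$W-n<\kappa n^2/4.$$

The proof is in App. B. A party accepts the dilution caused by its last replica only if each of its identities makes a profit. Its total profit must then be at least of order $c_iw_i^2/W$. By (2), these profits are financed by the parties that do not replicate, and each of those pays at most its own cost.

The constant $1/4$ cannot be improved (App. C).

**Proposition 3.4.** *Let $k\ge3$ and $s\ge k-2$ be integers. There is a monotone value function with $n=2k$ parties and $\kappa=k(s+1)/(k-1)^2$ that has a pure equilibrium with*

$$W-n=\kappa(k-1)^2-2k=\big(1-O(1/n)\big)\,\kappa n^2/4.$$

## 4 Sequential Replication

Parties may also react to the identities that are already present. A *move* is a change of one $w_i$, by any amount, that strictly increases $P_i$. A *race* is a sequence of moves starting from the honest profile.

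### 4.1 Races without Withdrawals

A race is *irreversible* if every move adds identities. This models a collaboration in which submitted datasets cannot be taken back. Theorem 3.3 does not apply, because a party may be left with replicas that have become unprofitable. Their payments can finance further replication by the others. Nevertheless, the race ends.

**Theorem 4.1.** *Let $v$ be monotone with positive costs. Every irreversible race is finite, and all of its profiles satisfy $W\le e^{9\kappa^2n}$.*

The proof (App. D) uses the learning curve, that is, the expected loss of a model trained on $k$ random identities. Up to a controlled error, each profitable addition lowers a weighted sum of these losses. This sum is a damped version of the potential of Hart and Mas-Colell [4].

For bounded $\kappa$, the exponent has the right order, even when the parties simply take turns. In the *round-robin race*, the parties act in the order $1,\dots,n,1,\dots,n,\dots$. On its turn, a party adds the number of replicas, possibly zero, that maximizes its payoff. Ties are broken toward fewer replicas.

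**Theorem 4.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, the round-robin race reaches $W\ge e^{cn}$ for some monotone submodular value function with $n$ parties and $\kappa=1$.*

By Theorem 3.3, every equilibrium of the same game has fewer than $n^2/4$ replicas.

In the construction (App. E), the datasets are points on a circle, and nearby datasets overlap more. The replicas of each party rotate the mean of all identities, which makes replication attractive further along the circle. Each round multiplies $W$ by at least 10, while the length of the mean changes very slowly. The idea is inspired by examples in which cyclic coordinate search cycles or converges slowly [8, 9].

**Remark 4.3 (The role of the cost).** Let $n\ge3$, $v(i)=1$ for all $i$, and $v(C)=2$ for $|C|\ge2$, so every cost is 1. Under plain Shapley payments, a party earns the probability that it is one of the first two owners to appear in a random order of the identities. This strictly increases with $w_i$, so there is no equilibrium and the race never ends.

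Under scheme (1), a small subsidy is enough to make a race endless. Here $P_i(w)=\sum_{j\ne i}w_iw_j/(W-w_j)-w_i$. If a party $i$ with the fewest identities adds one, it gains

$$\sum_{j\neq i}\frac{w_j}{W-w_j}\cdot\frac{W-w_j-w_i}{W-w_j+1}-1\ \ge\ \frac{n-2}{n}-1=-\frac2n .$$

Hence, a rebate of more than $2/n$ per identity permits an infinite irreversible race.

### 4.2 Races with Withdrawals

One might expect the removal of unprofitable replicas to keep the race small. In fact, it can destroy the bound altogether.

**Theorem 4.4.** *There is a monotone submodular value function with six parties and positive costs that admits an infinite race, with withdrawals, in which $W\to\infty$.*

The proof (App. F) gives a sequence of at most twelve moves from $(s,1,1,1,1,1)$ to $(2s,1,1,1,1,1)$ for every $s\ge1$. In this example, $\kappa$ is a large constant.

## 5 Conclusion

Scheme (1) does not prevent replication, but charging every identity for the model limits it. For bounded $\kappa$, the worst-case number of identities is quadratic at equilibrium and exponential in irreversible races. Races with withdrawals can be unbounded.

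We do not claim that the dependence on $\kappa$ in Theorem 4.1 is optimal, or that pure equilibria always exist. Theorem 4.2 is asymptotic, and its constants are not optimized. Replication under the budget-constrained scheme of [7] is left for future work.

## A Proof of Lemma 3.1

An identity of $i$ contributes only to sets that avoid its $y-1$ copies. Hence $m_k(y)=0$ for $k>M$, and

$$m_k(y)=m_k(1)\binom Mk\Big/\binom{M+y-1}{k}\qquad(1\le k\le M). \tag{4}$$

This counting argument also underlies the replication formulas in [3] and [7, App. D.1].

**(a)** For $k\le M$,

$$\binom{M+b-1}{k}\Big/\binom{M+a-1}{k}=\prod_{j=0}^{k-1}\Big(1+\frac{b-a}{M+a-1-j}\Big)\ge1+\frac{k(b-a)}{M+a-1}.$$

**(b)** Substitute (a) into $P(b)-P(a)=\sum_{k\ge1}\big(b\,m_k(b)-a\,m_k(a)\big)-(b-a)c_i$.

**(c)** Let $t\triangleq M+y$. By (a), $m_k(y)\ge(1+k(b-y)/t)\,m_k(b)$. Therefore,

$$\frac{m_k(y)}{1+k\xi}\ge m_k(b)\Big(1-\frac{ka/t}{1+k\xi}\Big)\ge m_k(b)\Big(1-\frac{ka}{M+a-1}\Big).$$

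Sum over $k$ and apply (b).

**(d)** Let $h_k(y)\triangleq\prod_{j=1}^k\frac{M-j}{M-j+y}$, so that $h_0=1$ and $h_M=0$. Each $h_k$ is convex, being a product of nonnegative, nonincreasing, convex functions. By (4), $y\,m_k(y)=M\,m_k(1)\big(h_{k-1}(y)-h_k(y)\big)$. Summation by parts gives

$$y\,r(y)=M\,m_1(1)-M\sum_{k=1}^{M-1}\big(m_k(1)-m_{k+1}(1)\big)h_k(y).$$

Submodularity gives $m_k(1)\ge m_{k+1}(1)$. Hence $y\,r(y)$ is concave, and so is $P$. ∎

## B Proof of Theorem 3.3

We first show that equilibria have finite supports, then bound the supports, and finally deduce existence. By Lemma 3.1(a) and $r(1)\le Mv(N)$,

$$r(y)\le Mv(N)\cdot\frac{M}{M+y-1}. \tag{5}$$

### B.1 Finite Supports

Fix mixed strategies of the parties other than $i$. Since $\mathbb E[M]<\infty$, (5) and dominated convergence give $\mathbb E[r(y)]\to0$ as $y\to\infty$. Hence $\mathbb E[P(y)]\to-\infty$, and party $i$ has finitely many pure best responses.

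### B.2 The Bound

Fix an equilibrium. Let $\bar w_i$ be the largest number in the support of party $i$, and let $T\triangleq\sum_i\bar w_i$. Then $W\le T$ almost surely. Let $R\triangleq\{i:\bar w_i\ge2\}$, $k\triangleq|R|$, and $h\triangleq n-k$. We may assume $k\ge1$.

Take $i\in R$ and write $b\triangleq\bar w_i$. Playing $b$ is at least as good as playing $b-1$. Since $M+b\le T$, Lemma 3.1(b) gives

$$0\le\mathbb E[P(b)-P(b-1)]\le\mathbb E[r(b)]\Big(1-\frac{b-1}{T-2}\Big)-c_i .$$

Thus $b<T-1$ and $\mathbb E[r(b)]\ge c_i(T-2)/(T-b-1)$. The equilibrium payoff of $i$ equals its payoff from playing $b$, which is

$$b\big(\mathbb E[r(b)]-c_i\big)\ge c_{\min}f(b),\qquad f(b)\triangleq\frac{b(b-1)}{T-b-1}.$$

By (3), every party outside $R$ has payoff at least $-c_{\max}$. The payoffs sum to zero, so

$$0<\sum_{i\in R}f(\bar w_i)\le\kappa h .$$

In particular, $h\ge1$, so some party never replicates.

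Let $s$ be the mean of $\bar w_i$ over $R$, so that $T=ks+h$. The function $f$ is convex on $[1,T-1)$, being a product of nonnegative, increasing, convex functions. By Jensen's inequality,

$$ks(s-1)\le\kappa h\,(ks+h-s-1).$$

Suppose $s-1\ge\kappa h$. Then $s>h$, so the right side is less than $\kappa hks$, which gives the contradiction $s-1<\kappa h$. Hence $s-1<\kappa h$, and

$$T-n=k(s-1)<\kappa kh\le\kappa n^2/4.$$

### B.3 Existence

Let $B\triangleq n+\kappa n^2/4$ and choose an integer $L>(B^2v(N)+c_{\max})/c_{\min}$. The finite game in which every $w_i\le L$ has a mixed Nash equilibrium [6]. App. B.2 uses only downward deviations, so it applies to this equilibrium and gives $W\le B$ almost surely.

By (5), a deviation to any $y>L$ yields at most $B^2v(N)-yc_{\min}<-c_{\max}$. This is less than the payoff from $y=1$. Hence, the same strategies form an equilibrium of the unrestricted game. ∎

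## C Proof of Proposition 3.4

Take $k$ *contributors* and $k$ dummy parties. Let $v(C)$ be $0$, $\kappa-1$, or $\kappa$ when $C$ contains zero, one, or at least two contributors, respectively. Since $s\ge k-2$, we have $\kappa>1$. Contributors have cost 1 and dummies have cost $\kappa$.

Give each contributor $s$ identities and each dummy one. A dummy has no revenue, so one identity is its best response.

Suppose a contributor uses $y$ identities, and let $A\triangleq(k-1)s$ and $B\triangleq(k-2)s$. In a random order of the identities, it is the first contributor to appear with probability $\frac y{y+A}$ and the second with probability $\frac A{y+A}\cdot\frac y{y+B}$. Since $W=y+A+k$, (2) gives

$$P(y)=\frac{(\kappa-1)ky}{y+A}+\frac{Ay}{y+B}+\frac{kAy}{(y+A)(y+B)}-y .$$

Treating $y$ as real,

$$P'(y)=\frac{(\kappa-1)kA}{(y+A)^2}+\frac{AB}{(y+B)^2}+\frac{kA(AB-y^2)}{(y+A)^2(y+B)^2}-1 .$$

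This is strictly decreasing on $[0,\sqrt{AB}]$ and is at most $P'(\sqrt{AB})$ afterwards. Moreover, $s<\sqrt{AB}$ and

$$P'(s)=\frac{\kappa(k-1)^2-k-ks}{k(k-1)s}=0 .$$

Hence $y=s$ is a best response. The number of replicas is $k(s-1)=\kappa(k-1)^2-2k$. ∎

## D Proof of Theorem 4.1

We define a potential in App. D.1, bound its change along a race in App. D.2, and sum the changes in App. D.3.

Rescale $v$ so that $c_{\max}=1$ and $c_{\min}=1/\kappa$. Let $H_t\triangleq\sum_{j=1}^t1/j$, and define

$$\beta\triangleq\frac1{\kappa n},\qquad \alpha_u\triangleq\frac1{1+\beta\sqrt u}\quad(u\ge0),\qquad \eta\triangleq1-\alpha_1=\frac1{\kappa n+1}.$$

### D.1 The Potential

For $0\le k\le W$, let $L_k(w)$ be $v(N)$ minus the expected value of a uniformly random set of $k$ identities. For $k>W$, let $L_k(w)\triangleq0$. Let $d_k\triangleq L_k-L_{k+1}\ge0$. Then

$$\sum_{k\ge0}d_k=v(N),\qquad \sum_{k\ge1}d_k=L_1\in[1/\kappa,1].$$

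Define

$$F(w)\triangleq\sum_{k\ge1}\frac{\alpha_{k-1}}{k}L_k(w),\qquad D(w)\triangleq\sum_{k\ge1}(1-\alpha_k)\,d_k(w).$$

If $\beta$ were 0, $F(w)$ would be $v(N)H_W$ minus the Hart–Mas-Colell potential of $v^w$.

**Lemma D.1.** *At every profile, $D\ge\frac\eta\kappa\,e^{(F-1)^+/2}$, where $x^+\triangleq\max(x,0)$.*

*Proof.* We have $F=\sum_{k\ge1}d_kS_k$ with $S_k\triangleq\sum_{j=1}^k\alpha_{j-1}/j\ge1$. Since $u\alpha_u$ is increasing,

$$\frac{\alpha_j}{j+1}=j\alpha_j\int_j^{j+1}\frac{du}{u^2}\le\int_j^{j+1}\frac{\alpha_u}u\,du\qquad(j\ge1).$$

The derivative of $2\ln(1-\alpha_u)$ is $\alpha_u/u$. Hence $S_k\le1+2\ln\big((1-\alpha_k)/\eta\big)$. Jensen's inequality with weights $d_k/L_1$ gives

$$D\ge\eta\sum_{k\ge1}d_k\,e^{(S_k-1)/2}\ge\eta L_1\,e^{(F/L_1-1)/2}.$$

The claim follows from $F\ge L_1$ and $1/\kappa\le L_1\le1$. ∎

### D.2 Adding One Identity

Take any finite initial part of an irreversible race, ending with $T$ identities. Split its moves into single additions, which need not be individually profitable. This gives profiles $w^n,w^{n+1},\dots,w^T$, where $w^t$ has $t$ identities.

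Let $w=w^{t-1}$ and $w'=w^t$. Suppose the new identity is the $y$-th of party $i$ and belongs to a move from $a$ to $b$ identities. For $1\le k\le t$, a random $k$-set at $w'$ contains the new identity with probability $k/t$. Thus,

$$L_k(w')=\Big(1-\frac kt\Big)L_k(w)+\frac kt\big(L_{k-1}(w)-m_{i,k-1}(w')\big).$$

Equivalently, $L_k(w)-L_k(w')=\frac kt\big(m_{i,k-1}(w')-d_{k-1}(w)\big)$. Multiplying by $t\alpha_{k-1}/k$ and summing,

$$t\big(F(w)-F(w')\big)=\sum_{k\ge0}\alpha_k\big(m_{i,k}(w')-d_k(w)\big)=\sum_{k\ge1}\alpha_km_{i,k}(w')-c_i+D(w). \tag{6}$$

Let $\xi\triangleq(a+b-y)/t$. By the AM–GM inequality,

$$1+\beta\sqrt k\le(1+k\xi)\Big(1+\frac{\beta^2}{4\xi}\Big).$$

Together with Lemma 3.1(c) and $c_i\le1$, this gives

$$\sum_{k\ge1}\alpha_km_{i,k}(w')\ge\frac{c_i}{1+\beta^2/(4\xi)}\ge c_i-\frac{\beta^2}{4\xi}.$$

Substituting into (6),

$$F(w^{t-1})-F(w^t)\ge\frac{D(w^{t-1})}t-\epsilon_t,\qquad \epsilon_t\triangleq\frac{\beta^2}{4(a+b-y)}. \tag{7}$$

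### D.3 Summing the Changes

Let $E_t\triangleq\epsilon_{n+1}+\dots+\epsilon_t$. During a move from $a$ to $b$, the number $a+b-y$ takes each value in $\{a,\dots,b-1\}$ once. Since the race is irreversible, these sets are disjoint for different moves of the same party. Hence,

$$E_T\le n\beta^2H_T/4 .$$

Let $G_t\triangleq F(w^t)-E_t$, so that $-E_t\le G_t\le F(w^t)$. By (7) and Lemma D.1,

$$G_{t-1}-G_t\ge\frac{\eta}{\kappa t}\,e^{(G_{t-1}-1)^+/2}.$$

Define $\Theta(g)\triangleq\int_g^\infty e^{-(u-1)^+/2}\,du>0$. The integrand is nonincreasing, so $\Theta(G_t)-\Theta(G_{t-1})\ge\eta/(\kappa t)$. Summing over $t$,

$$\frac\eta\kappa(H_T-H_n)\le\Theta(G_T)\le\Theta(-E_T)=3+E_T\le3+\frac{H_T}{4\kappa^2n}.$$

Since $\kappa n\ge2$, we have $\eta/\kappa\ge2/(3\kappa^2n)$. It follows that

$$H_T-H_n\le\tfrac92\kappa^2n+\tfrac38H_T.$$

Using $H_n\le\kappa^2n$, we obtain $\ln T\le H_T\le\frac{44}5\kappa^2n<9\kappa^2n$. Every move adds at least one identity, so the race is finite. ∎

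## E Proof of Theorem 4.2

We define the value function in App. E.1, estimate the gain from one replica in App. E.2, and follow the race in App. E.3. Throughout, $n$ is sufficiently large and all implied constants are absolute.

### E.1 The Value Function

Let $k\triangleq\lceil n/3\rceil$ and $\theta_0\triangleq\arccos(1-k/n)$. Assign $k$ parties the angles $\theta_0+2\pi j/k$ for $0\le j<k$, and assign the other $n-k$ parties the angle $2\pi$. Number the parties in nondecreasing order of angle. Cyclically consecutive parties differ in angle by at most $2\pi/k\le19/n$.

Let $u_i\in\mathbb R^2$ be the unit vector at the angle of party $i$, and define the *overlap* $o_{ij}\triangleq1+\langle u_i,u_j\rangle\in[0,2]$. Set

$$v(i)\triangleq4,\qquad v(\{i,j\})\triangleq8-o_{ij},\qquad v(C)\triangleq8\quad\text{for }|C|\ge3 .$$

Marginal contributions to coalitions of size 0, 1, 2, and at least 3 lie in $\{4\}$, $[2,4]$, $[0,2]$, and $\{0\}$, respectively. Hence $v$ is monotone and submodular. All costs equal 4, so $\kappa=1$.

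### E.2 The Gain from One Replica

Define the *shares* $x_j\triangleq w_j/W$ and the *mean* $z\triangleq\sum_jx_ju_j$. For a unit vector $u$, define

$$A(w,u)\triangleq\langle z-u,z\rangle+\sum_{j\in N}x_j^2\big(4+\langle3z-u,u_j\rangle\big). \tag{8}$$

**Lemma E.1.** *Suppose all shares are at most $5000/n$. The gain $G$ of party $i$ from adding one identity satisfies*

$$A(w,u_i)-22x_i-O(n^{-2})\le G\le A(w,u_i)-6x_i+O(n^{-2}).$$

*Proof.* In a random order of the identities, the owners first appear as in sampling without replacement with weights $w_j$. Party $i$ contributes only if it appears first, second, or third. Hence $r_i(w)=S_1+S_2$, where

$$S_1\triangleq\sum_{j\ne i}\frac{w_j(4-o_{ij})}{W-w_j},\qquad S_2\triangleq\sum_{\substack{j,l\ne i\\ j\ne l}}\frac{w_jw_l\,o_{jl}}{(W-w_j)(W-w_j-w_l)}.$$

Up to a total error of $O(n^{-2})$, the summands are $(x_j+x_j^2)(4-o_{ij})$ and $x_jx_l(1+2x_j+x_l)o_{jl}$. We sum over all indices and subtract the excluded terms, using $o_{jj}=2$:

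$$S_1=3-\langle u_i,z\rangle+\sum_jx_j^2\big(3-\langle u_i,u_j\rangle\big)-2x_i+O(n^{-2}),$$

$$S_2=1+|z|^2+\sum_jx_j^2\big(1+3\langle z,u_j\rangle\big)-2x_i\big(1+\langle u_i,z\rangle\big)+O(n^{-2}).$$

Therefore,

$$r_i(w)-4=A(w,u_i)-\big(4+2\langle u_i,z\rangle\big)x_i+O(n^{-2}),$$

where $4+2\langle u_i,z\rangle\in[2,6]$.

Let $w'$ be the profile after the addition. In $S_1$ and $S_2$, the addition only replaces $W$ by $W+1$. Thus

$$W\big(r_i(w)-r_i(w')\big)=S_1+2S_2+O(1/n),$$

which lies within $O(1/n)$ of $[4,8]$. By (3),

$$G=r_i(w)-4-(w_i+1)\big(r_i(w)-r_i(w')\big).$$

The claim follows from $x_i\le(w_i+1)/W\le2x_i$. ∎

### E.3 Following the Race

By Lemma 3.1(d), a party's turn is equivalent to adding identities one at a time while $G>0$. We can therefore split the race into *additions* of one identity and *passes* of the turn to the next party.

At each state, let $i$ be the party whose turn it is, $u\triangleq u_i$, and $A\triangleq A(w,u)$. Let $\theta$ be the angle of $u$, counted so that it grows by $2\pi$ per round. Let $\mu\triangleq|z|$, let $\psi$ be the angle of $z$ followed continuously from $\psi=0$, and let $\omega\triangleq\theta-\psi$. Call a state *regular* if $\mu\in[1/2,3/4]$ and

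$$\max_jx_j\le\frac{5000}n,\qquad -\frac1n\le A\le\frac{12500}n,\qquad 0<\omega<\frac\pi2 . \tag{9}$$

The initial state is regular, because $z=(1-k/n,0)$, $\omega=\theta_0$, and $A=(4+2\mu^2)/n$.

At a regular state, the sum in (8) is $O(1/n)$. Hence $\langle z-u,z\rangle=\mu(\mu-\cos\omega)=O(1/n)$, which implies

$$\omega\in[0.7,1.1],\qquad |u-z|^2=1-\mu^2+O(1/n). \tag{10}$$

**Effect of an addition at a regular state.** Let $\gamma\triangleq1/(W+1)$. The mean moves by $\gamma(u-z)$. The first term of (8) changes by $-\gamma\big(1-\mu^2+O(1/n)\big)$, and the sum in (8) changes by $O(\gamma/n)$. Also, $|u-z|/\mu\le\sqrt3+O(1/n)$. Writing $\Delta$ for the change in one step,

$$-\gamma\le\Delta A\le-\frac\gamma3,\qquad|\Delta\psi|\le2\gamma,\qquad|\Delta(\mu^2)|=O\Big(\frac\gamma n\Big),\qquad\Delta\ln W\ge\gamma . \tag{11}$$

**Effect of a pass at a regular state.** The angle $\theta$ grows by some $g\in[0,19/n]$, and $\Delta A=g\big(\mu\sin\omega+O(1/n)\big)$. By (10),

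$$0\le\Delta A\le19/n . \tag{12}$$

**Growth per round.** Suppose all states so far are regular. From the end of a party's turn to the start of its next turn, $\theta$ grows by $2\pi$. By (10), $\psi$ grows by at least $2\pi-0.4$. By (11), $W$ is multiplied by at least $e^{\pi-0.2}>10$. Hence, each party starts its turn with a share of at most $500/n$. This also holds in the first round, where its share is at most $1/n$.

**Lemma E.2.** *If all states so far are regular, then the next state satisfies (9).*

*Proof.* One step changes $\omega$ by $O(1/n)$, so the third condition follows from (10).

*Case 1: the next step is an addition.* Then $G>0$, and Lemma E.1 gives $A\ge6x_i-O(n^{-2})$. The new share of $i$ is at most $2x_i\le A/3+O(n^{-2})\le5000/n$, and the other shares decrease. By (11), $A$ decreases by at most $\gamma\le x_i$. Its new value is thus at least $5x_i-O(n^{-2})\ge-1/n$.

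*Case 2: the next step is a pass.* The shares do not change. By (12), it suffices to show that $A\le12481/n$ before the pass. Let $\Gamma$ be the sum of $\gamma$ over the additions of the current turn. If $\Gamma\ge57/n$, then by (11), $A$ has fallen by at least $19/n$ during the turn, as required. Otherwise, $x_i\le500/n+\Gamma\le557/n$. Since $G\le0$, Lemma E.1 gives $A\le22x_i+O(n^{-2})\le12255/n$. ∎

If all states were regular, $W$ would grow tenfold in every round forever, contradicting Theorem 4.1. So there is a first state that is not regular. By Lemma E.2, it has $\mu\notin[1/2,3/4]$.

Initially $\mu=2/3+O(1/n)$, so by then $\mu^2$ has changed by at least $1/10$. By (11), this change is $O(\ln(W/n)/n)$. Hence $\ln W\ge cn$ for an absolute constant $c>0$. ∎

## F Proof of Theorem 4.4

Let $1/\varepsilon$ be a sufficiently large multiple of 20. For $i=1,\dots,6$, set $c_i\triangleq\varepsilon^{i-1}$ and $v(i)\triangleq2-c_i$. Set $v(C)\triangleq2$ for $|C|\ge2$. Marginal contributions are at least 1 to the empty coalition, in $(0,1]$ to a singleton, and 0 otherwise. Hence $v$ is monotone and submodular.

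Let $f_j\triangleq c_jw_j$ be the total cost of party $j$. Considering the first two owners in a random order of the identities gives

$$P_i(w)=\sum_{j\ne i}f_j\,\frac{w_i}{W-w_j}-f_i . \tag{13}$$

Start from $(s,1,1,1,1,1)$ for an integer $s\ge1$. Each payoff below is computed from (13) up to an error of $O(\varepsilon s)$, with a constant independent of $s$ and $\varepsilon$. In particular, a party $j\ge2$ with one identity has $f_j\le\varepsilon$, which is absorbed in the error. Let

$$(\zeta_1,\dots,\zeta_6)\triangleq(1,\ 0.75,\ 1.5,\ 3.2,\ 6.4,\ 7.8).$$

**Step 1.** For $i=2,\dots,6$ in order, party $i$ raises $w_i$ to the integer $s\zeta_i\varepsilon^{1-i}$, so that $f_i=s\zeta_i$. It then owns a $1-O(\varepsilon)$ fraction of all identities, and its payoff is $s(\zeta_1+\dots+\zeta_{i-1}-\zeta_i)$.

Before its move, party 2 has payoff $f_1/5$ and party 3 has payoff $f_2/(s+4)$. Before the move of a party $i\ge4$, every denominator in (13) is at least $w_2$, so its payoff is $O(\varepsilon)$. The payoffs, divided by $s$, are as follows.

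| Party | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Before its move | $0.2$ | $\le0.15$ | $0$ | $0$ | $0$ |
| After its move | $0.25$ | $0.25$ | $0.05$ | $0.05$ | $5.05$ |

**Step 2.** Parties 1, 2, 3, and 4 return to one identity, in this order. Party 1 is skipped if $s=1$. Every denominator in (13) is at least $w_5$, so the revenues of these four parties are $O(\varepsilon s)$ throughout. Each mover reduces its total cost by at least $s/2$.

**Step 3.** Party 5 returns to one identity. Its payoff rises from $f_6-f_5=1.4s$ to $f_6/5=1.56s$.

**Step 4.** Party 1 raises $w_1$ from 1 to $2s$. With $y\le2s$ identities, its payoff is $7.8\,sy/(y+4)-y$. It therefore gains

$$(2s-1)\Big(\frac{6.24\,s}{2s+4}-1\Big)\ge0.04\,s .$$

**Step 5.** Party 6 returns to one identity. Its payoff rises from $2s-7.8s$ to $2s/5$.

Each mover gains at least $0.04s-O(\varepsilon s)$. For one fixed, sufficiently small $\varepsilon$, this is positive for all $s\ge1$. The final profile is $(2s,1,1,1,1,1)$.

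Repeating the five steps for $s=1,2,4,\dots$ gives an infinite race from the honest profile. We have $W\ge s$ throughout the repetition with parameter $s$, so $W\to\infty$. ∎
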